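# The critical group length for oracle prediction in group-sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with $L$ groups of $d$ variables, $s$ of which are active. The noise is Gaussian, and the design is Gaussian with a known, well-conditioned covariance. We show that, once $d$ exceeds an explicit multiple of $\log L$, a polynomial-time stepwise estimator predicts as well as least squares on the true groups, up to a factor $1+o(1)$. No lower bound on the coefficients is needed. This holds for every sample size $n\ge sd$ if $\log s=o(d)$. It also holds for $n\ge(1+c)sd$, with $\log(L/s)$ in place of $\log L$, if $s$ is known and $s\le L^\theta$, $\theta<1$.

For independent groups, the critical length is $2\log(L/s)/(1-\log2)\approx6.52\log(L/s)$. Below it, we determine the minimax error for large $n$, which is strictly larger than that of the oracle. When $s\to\infty$ and $s=L^{o(1)}$, we also prove a low-degree lower bound for detection that matches our upper bound.

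## 1 Introduction

Let $(x_i,y_i)$ be independent observations such that
$$y_i=x_i\beta^*+\sigma\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$
Here $x_i\sim N(0,\Sigma)$ is a row vector in $\mathbb R^p$, $\varepsilon_i\sim N(0,1)$ is independent of $x_i$, and $\sigma\ge0$ is unknown. The $p=Ld$ variables form $L$ consecutive groups of length $d$. Let $S$ be the set of groups on which $\beta^*$ is non-zero, $s=|S|\geq 1$ and $k=sd$.

The loss of an estimator $\tilde\beta$ is its excess error in predicting a new response,
$$\|\tilde\beta-\beta^*\|_\Sigma^2=(\tilde\beta-\beta^*)'\Sigma(\tilde\beta-\beta^*).$$
An oracle who knows $S$ would use least squares on these groups. This requires $n\ge k$, and the loss is about $\sigma^2k/(n-k)$.

Chesneau and Hebiri [6] applied the Group Lasso [22] to groups of length $[\log p]$. For fixed designs with small coherence, they showed that a whole group then costs no more, in order, than one variable costs the Lasso. They posed the problem of finding the smallest error bound that holds with high probability. Its order is now known [15, 19]: for well-conditioned designs it is $\sigma^2s(d+\log L)/n$, up to the form of the logarithm. Thus, with groups of logarithmic length, not knowing $S$ costs at most a constant factor, provided that $n$ is a large multiple of $k$.

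We ask whether this cost can disappear, and at which group length. Put $\ell=\log(L/s)$, and let $\rho$ be the positive root of
$$\rho-d\log(1+\rho/d)=2\ell.$$
For independent groups, under the assumptions of Section 3, we construct a polynomial-time estimator whose loss is at most
$$(1+o(1))\,\frac{\sigma^2M}{n-M},\qquad M=s\max(d,\rho). \tag{1.2}$$
We have $M=k$ exactly when $d\ge2\ell/(1-\log2)$. From this length on, (1.2) is the loss of the oracle. If the length is exceeded by a fixed factor and $\log s=o(d)$, the oracle is matched at every sample size at which it is defined, including $n=k$. Correlated groups only change the constant in the sufficient length.

For shorter independent groups, no estimator improves on (1.2) when $n/M\to\infty$. The same critical length also appears to govern computation. Below it, in the regime $s=L^{o(1)}$, there is a range of sample sizes in which exhaustive search recovers $\beta^*$ from noiseless data, while low-degree statistics cannot even detect it.

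Section 2 defines the estimator and Section 3 lists the assumptions. Section 4 states the results and compares them with earlier work. Section 5 contains all the proofs.

## 2 The grouped stepwise estimator

Let $X$ be the design matrix and $Y$ the response vector. For a set $T$ of groups, $X_T$ and $\beta_T$ denote the corresponding columns and coordinates. Let $\hat\beta_T\in\mathbb R^p$ be the least squares estimator supported on $T$, and let $r_T=Y-X\hat\beta_T$. The oracle estimator is $\hat\beta_S$. The Euclidean norm is written $\|\cdot\|$.

Suppose that $\Sigma\succeq I$. Draw an independent $n\times p$ standard Gaussian matrix $E$ and set
$$W=X\Sigma^{-1}+E(I-\Sigma^{-1})^{1/2}.$$
A row of $W$ has covariance $I$, and its cross-covariance with the same row of $X$ is also $I$. Consequently:

**(P)** Each block $W_l$ is standard Gaussian and independent of $\big(\varepsilon,(X_j,W_j)_{j\ne l}\big)$.

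If $\Sigma=I$, then $W=X$. For $l\notin T$, define the score
$$Z_l(T)=\|W_l'r_T\|^2/\|r_T\|^2,$$
with $Z_l(T)=0$ if $r_T=0$.

Given $t_0,t_1,q\ge0$, start from $T=\emptyset$ and repeat the following.

1. If some score exceeds $t_1$, add a group with the largest score to $T$, breaking ties by index.
2. Otherwise, if more than $q$ scores exceed $t_0$, add all the corresponding groups.
3. Otherwise, stop and put $\hat T=T$.

The estimator is $\hat\beta=\hat\beta_{\hat T}$. It requires at most $L+1$ least squares fits and does not use $\sigma$.

When $t_0=t_1$, rule 2 is never used. If moreover $\Sigma=I$, the procedure is block orthogonal matching pursuit [10]. Rule 2 is a grouped form of stagewise matching pursuit [9]. Adding noise to make the scores independent is an idea from the knockoff literature [3, 18].

## 3 Assumptions

All limits are taken as $L\to\infty$. The quantities $n,d,s,\sigma,\Sigma,\beta^*$ may depend on $L$ in any way allowed by the assumptions, so the results are uniform in them.

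- **Assumption (A1).** The matrix $\Sigma$ is known, and $I\preceq\Sigma\preceq KI$ for a fixed $K\ge1$.

**Remark 3.1.** The loss is invariant under linear changes of variables inside the groups. Hence (A1) covers every known $\Sigma$ such that $\Gamma\preceq\Sigma\preceq K\Gamma$ for a known positive definite block-diagonal $\Gamma$. Independent groups, with arbitrary non-singular correlations inside each group, give $K=1$. Stationary designs whose spectral density is bounded above and away from zero give a finite $K$. No coherence condition is imposed.

For $x\ge0$, put
$$I_d(x)=\tfrac12\big(x-d\log(1+x/d)\big).$$
Let $\rho(\cdot)$ be the inverse function of $I_d$, and write $\rho=\rho(\ell)$. Define
$$M=s\max(d,K\rho),\qquad c_K=\frac{2}{K^{-1}-\log(1+K^{-1})}.$$
In particular, $c_1=2/(1-\log2)\approx6.518$. We work in one of two regimes.

- **Assumption (A2).** We have $n\ge k$ and $\log s=o(d)$.
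- **Assumption (A3).** For fixed $\theta<1$ and $c>0$, we have $s\le L^\theta$ and $n\ge(1+c)M$.

Under (A3), $s$ may be any upper bound on $|S|$. We write $\mathcal B(s)$ for the set of vectors with at most $s$ non-zero groups.

**Lemma 3.1.**

(a) $P(\chi^2_d\ge d+x)\le e^{-I_d(x)}$ for $x\ge0$.

(b) $\rho(\lambda)\ge2\lambda$, and $\rho(t\lambda)\le t\rho(\lambda)$ for $t\ge1$.

(c) $M=k$ if and only if $d\ge c_K\ell$. If $d\le c_K\ell$, then $K\rho\le c_K\ell$.

(d) If $K=1$ and $d\le(1-\eta)c_1\ell$, then $M\ge(1+\eta(1-\log2))k$.

## 4 Theoretical properties

### 4.1 Main results

The first statement links the scores of the omitted active groups to the loss of the fit.

**Proposition 4.1.** Assume (A1). Let $T$ be a deterministic set of groups with $m=n-d|T|\ge1$. Put $U=S\setminus T$, $u=|U|$ and
$$a=\min\{\|\beta-\beta^*\|_\Sigma^2:\beta\text{ supported on }T\},\qquad v=\sigma^2+a.$$
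Suppose that $v>0$, and let $A=ma/v$. Let $x>0$ be such that $h=1+\sqrt{2x}<\sqrt m$. With probability at least $1-4e^{-x}$,
$$\sqrt{A/K+ud}\le\Big(\sum_{l\in U}Z_l(T)\Big)^{1/2}+3h \tag{4.1}$$
and
$$(m-A)\,\|\hat\beta_T-\beta^*\|_\Sigma^2\le\sigma^2\left[A+\frac{(\sqrt{d|T|}+h)^2}{(1-h/\sqrt m)^2}\right]. \tag{4.2}$$

Theorem 4.1 compares the estimator directly with the oracle. Its tuning uses neither $s$ nor $\sigma$.

**Theorem 4.1.** Assume (A1) and (A2). Fix $\kappa\in(1,1+1/K)$, take $t_0=t_1=\kappa d$, and suppose that
$$\liminf\frac d{\log L}>\frac{2}{\kappa-1-\log\kappa}.$$
Then, for every $\eta>0$,
$$P\Big(\|\hat\beta-\beta^*\|_\Sigma^2\le(1+\eta)\,\|\hat\beta_S-\beta^*\|_\Sigma^2\Big)\to1.$$

A suitable $\kappa$ exists as soon as $\liminf d/\log L>c_K$. When $\sigma=0$, the theorem gives exact recovery from $n=k$ observations, although every set of $s$ groups then fits the data perfectly.

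The next result allows polynomially many active groups and any group length.

**Theorem 4.2.** Assume (A1) and (A3), and take
$$t_0=d+\rho(\ell+\sqrt\ell),\qquad t_1=d+\rho(3\log L),\qquad q=s/\sqrt\ell.$$
Then, for every $\eta>0$,
$$\inf_{\beta^*\in\mathcal B(s),\ \sigma\ge0}P\Big(\|\hat\beta-\beta^*\|_\Sigma^2\le(1+\eta)\frac{\sigma^2M}{n-M}\Big)\to1.$$

### 4.2 Optimality

**Theorem 4.3.** Assume (A1), (A3) and $\sigma>0$. Suppose that either

(i) $d\ge c_K\ell$, or

(ii) $\Sigma=I$, $K=1$ and $n/M\to\infty$.

Then, for every $\eta>0$,
$$\inf_{\tilde\beta}\sup_{\beta^*\in\mathcal B(s)}P\Big(\|\tilde\beta-\beta^*\|_\Sigma^2\ge(1-\eta)\frac{\sigma^2M}{n-M}\Big)\to1,$$
where the infimum is over all estimators.

Theorems 4.2 and 4.3 and Lemma 3.1 identify the critical length.

**Corollary 4.1.** Let $\Sigma=I$, $K=1$ and $\sigma>0$, and assume (A3).

- If $\liminf d/\ell\ge c_1$, the stepwise estimator has loss at most $(1+o(1))\sigma^2k/(n-k)$ with probability tending to one, uniformly on $\mathcal B(s)$.
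- If $\limsup d/\ell<c_1$ and $n/M\to\infty$, no estimator has this property.

It remains to discuss short groups when $n$ is of the order of $M$. Let $\Sigma=I$ and $a>0$, and consider two laws for $(X,Y)$.

- Under $\mathbb P$, the set $S$ is uniform among the sets of $s$ groups. The active blocks of $\beta^*$ are independent and uniform on the sphere of radius $\sqrt{a/s}$, and the data follow (1.1).
- Under $\mathbb Q$, the vector $Y\sim N(0,(\sigma^2+a)I_n)$ is independent of $X$.

A statistic has *group degree at most $D$* if it is a finite sum of functions in $L^2(\mathbb Q)$, each depending on $Y$ and on at most $D$ of the blocks $X_l$. This class contains all polynomials of degree $D$. It is the notion of coordinate degree of [14, 17], with groups as coordinates.

**Theorem 4.4.** Let $\Sigma=I$, $d\le c_1\ell$, $\log s=o(\log L)$, $\liminf n/(s\ell)>0$ and $1\le D=o(s)$. Suppose that, for a fixed $\eta\in(0,1)$,
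$$\frac{na}{\sigma^2+a}\le(1-\eta)s\rho. \tag{4.3}$$
Then, uniformly over statistics $f$ of group degree at most $D$,
$$|E_{\mathbb P}f-E_{\mathbb Q}f|\le o(1)\Big(\sqrt{\operatorname{Var}_{\mathbb P}f}+\sqrt{\operatorname{Var}_{\mathbb Q}f}\Big).$$

Here $M=s\rho$. Under (A3), condition (4.3) covers every signal energy $a$ that is a fixed factor below $\sigma^2M/(n-M)$, which is the bound of Theorem 4.2.

When $\sigma=0$, condition (4.3) reads $n\le(1-\eta)M$, whereas exhaustive search recovers $\beta^*$ almost surely for $n\ge k+1$. By Lemma 3.1, these two ranges overlap when $d$ is a fixed factor below $c_1\ell$ and $\eta$ is small. Above $c_1\ell$, Theorem 4.1 shows that there is no gap.

**Remark 4.1.** Theorem 4.4 concerns detection by a restricted class of statistics. It is the usual kind of evidence for hardness, and not a proof of hardness for all polynomial-time algorithms. For instance, when $d=1$ and $\sigma=0$ the prior is discrete, and lattice methods can exploit this [13]. We do not claim that $c_K$ is sharp for $K>1$. Fixed designs and unknown covariances are not covered.

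### 4.3 Comparison with the Group Lasso and other estimators

The bounds of [6, 15, 19] lose a constant factor with respect to the oracle. For the Group Lasso, the loss is real. With a standard Gaussian design and a fixed fraction $\epsilon$ of active groups, its noiseless threshold for $n/p$ tends to $2\epsilon-\epsilon^2$ as $d\to\infty$ [7, 20]. In the sparse case it therefore needs about $2k$ observations.

The closest earlier work is that of Donoho, Johnstone and Montanari [7]. Their formula for message passing with the James–Stein rule gives a threshold for $n/p$ that tends to $\epsilon$ when $p\to\infty$ first and $d\to\infty$ afterwards. They assume a fixed fraction of active groups and an uncorrelated design. Here that fraction may vanish polynomially, the groups may be correlated, and the required length is determined. Error formulas of the shape (1.2) are known for the Lasso [8]. Recovery from nearly as few observations as unknowns has also been studied for many jointly sparse signals with separate designs [4].

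The classical oracle property of non-convex penalties [11] requires the active coefficients to be large. Our results have no such condition, and $\hat T$ need not equal $S$. A group is missed only when omitting it costs no more, to first order, than estimating it.

For $d=1$ we have $\rho\sim2\log(p/s)$, and (1.2) reduces for large $n$ to the sharp minimax error of Su and Candès [21]. For the length $d=[\log p]$ of [6], with $\Sigma=I$ and $s=L^{o(1)}$, we get $\rho/d\to\lambda-1$, where $\lambda\approx4.505$ solves $\lambda-\log\lambda=3$. This is Cai's block thresholding constant [5]. With that length and $n/M\to\infty$, the minimax error is about $3.505$ times the error of the oracle.

## 5 Proofs

We use three standard facts.

**(F1)** Let $G$ be a Gaussian vector with covariance $\preceq I$, and let $h=1+\sqrt{2x}$. Each of the events
$$\|G\|\ge(E\|G\|^2)^{1/2}+h,\qquad\|G\|\le(E\|G\|^2)^{1/2}-h$$
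has probability at most $e^{-x}$. This follows from Gaussian concentration and $\operatorname{Var}\|G\|\le1$.

**(F2)** Let $H$ be an $n\times j$ standard Gaussian matrix with $j\le n$, and let $g\sim N(0,I_j)$ be independent of it. Then $g'(H'H)^{-1}g$ has the law of $\chi_j^2/\chi^2_{n-j+1}$ (Hotelling's distribution).

**(F3)** The smallest singular value of $H$ is at least $\sqrt n-\sqrt j-t$ with probability at least $1-e^{-t^2/2}$.

**Proof of Lemma 3.1.** Part (a) is Chernoff's bound. The function $I_d$ is convex and increasing, with $I_d(0)=0$ and $I_d'\le1/2$. This gives (b).

Since $I_d(d/K)=d/c_K$, the first claim in (c) follows. The second follows from (b) with $\lambda=d/c_K$ and $t=c_K\ell/d$. For (d),
$$\rho-d\ge2(\ell-I_d(d))\ge2\eta\ell\ge2\eta d/c_1.\qquad\square$$

**Proof of Proposition 4.1.** Let $\bar\beta$ attain the minimum that defines $a$, and put $w=Y-X\bar\beta$. Then $w\sim N(0,vI_n)$ is independent of $X_T$. The residual $r=r_T$ is the projection of $w$ on the orthogonal complement of the columns of $X_T$. Hence $\|r\|^2/v\sim\chi_m^2$ and $w'r=\|r\|^2$.

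If $U=\emptyset$, then $A=0$ and (4.1) is trivial. Otherwise, (A1) gives $\|\beta_U^*\|^2\le a\le K\|\beta^*_U\|^2$. So $b=\|\beta_U^*\|^2/v$ satisfies $A/K\le bm$ and $b\le1$.

The pair $(W_U,w)$ is independent of $X_T$, and the covariance between the $i$-th row of $W_U$ and $w_i$ is $\beta_U^*$. Therefore, given $(X_T,w)$,
$$\frac{W_U'r}{\|r\|}\sim N\Big(\frac{\|r\|}{v}\beta^*_U,\ I-\frac{\beta_U^*\beta_U^{*\prime}}v\Big).$$
The squared norm of this vector is $\sum_{l\in U}Z_l(T)$. Its conditional second moment is $b\|r\|^2/v+ud-b$.

By (F1), $\|r\|/\sqrt v\ge\sqrt m-h$ outside an event of probability $e^{-x}$. In that case the triangle inequality in $\mathbb R^2$ gives
$$\sqrt{b\|r\|^2/v+ud-b}\ \ge\ \sqrt{bm+ud}-h-1\ \ge\ \sqrt{A/K+ud}-2h.$$
A second application of (F1) yields (4.1).

Next, Pythagoras' theorem gives $\|\hat\beta_T-\beta^*\|_\Sigma^2=a+\|\hat\beta_T-\bar\beta\|_\Sigma^2$. By (F2), the last term has the law of $v\chi^2_{d|T|}/\chi^2_{m+1}$, and it is zero if $T=\emptyset$. Two more applications of (F1) give
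$$\|\hat\beta_T-\beta^*\|_\Sigma^2\le\frac vm\left[A+\frac{(\sqrt{d|T|}+h)^2}{(1-h/\sqrt m)^2}\right].$$
Multiplying by $m-A=m\sigma^2/v$ proves (4.2). $\square$

**Proof of Theorem 4.1.** Note that $d\to\infty$.

*Step 1: no inactive group is selected.* We follow the argument of Tropp and Gilbert [23]. Run the procedure with only the groups of $S$ available. It visits at most $s+1$ sets.

By (P), for $l\notin S$, these sets and their residuals are independent of $W_l$. So each score $Z_l(T)$ along this run is either $\chi_d^2$ or zero. By Lemma 3.1(a), the probability that one of these scores exceeds $\kappa d$, for some $l\notin S$, is at most
$$(s+1)L\exp\big(-d(\kappa-1-\log\kappa)/2\big)\to0.$$
Outside this event, the actual run coincides with the restricted one. Thus $\hat T\subseteq S$.

*Step 2: the omitted groups.* For every non-empty $U\subseteq S$, apply Proposition 4.1 to $T=S\setminus U$ with $x=u(\log s+\sqrt d)$. Here $v>0$ and $m=n-k+ud\ge ud$. By (A2), $h=o(\sqrt{ud})$ uniformly in $U$. The total probability of failure is at most
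$$4\sum_{u\ge1}\binom su s^{-u}e^{-u\sqrt d}\to0.$$

If $\hat T=S$, there is nothing to prove. Otherwise take $U=S\setminus\hat T$. Since the procedure has stopped, $\sum_{l\in U}Z_l(\hat T)\le\kappa ud$. Put $\gamma=(1-K(\kappa-1))/2>0$. For large $L$, (4.1) gives
$$A\le K(\kappa-1+o(1))ud\le(1-\gamma)ud.$$
Hence $m-A\ge n-k+\gamma d$. The bracket in (4.2) is at most
$$ud+(1+o(1))\big(\sqrt{k-ud}+o(\sqrt k)\big)^2\le(1+o(1))k.$$
We obtain
$$\|\hat\beta-\beta^*\|_\Sigma^2\le(1+o(1))\frac{\sigma^2k}{n-k+\gamma d}. \tag{5.1}$$

*Step 3: comparison with the oracle.* By (F2), the loss of $\hat\beta_S$ has the law of $\sigma^2\chi_k^2/\chi^2_{n-k+1}$. Since $d\to\infty$, Chebyshev's inequality shows that, with probability tending to one,
$$\chi^2_k\ge(1-o(1))k,\qquad\chi^2_{n-k+1}\le(1+o(1))(n-k+\gamma d).$$
Together with (5.1), this proves the theorem. $\square$

**Proof of Theorem 4.2.** By (A3) and Lemma 3.1(b),
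$$\ell\ge(1-\theta)\log L,\qquad M\ge2s\ell,\qquad t_0\le d+\rho+o(M/s),\qquad t_1=O(M/s).$$

*Step 1: few inactive groups are selected.* For the analysis, interrupt the procedure as soon as $|T|>2s$. Fix $l\notin S$, and run the interrupted procedure without the group $l$. By (P), this run is independent of $W_l$.

This run examines at most $2s+1$ sets. It reaches rule 2 at no more than $2s/q+1$ of them, because each such visit but the last adds more than $q$ groups.

Suppose that $Z_l(T)\le t_1$ at every examined set, and that $Z_l(T)\le t_0$ whenever rule 2 is reached. Then making $l$ available changes nothing, and $l$ is not selected. By Lemma 3.1(a),
$$P(l\text{ is selected})\le(2s+1)L^{-3}+(2\sqrt\ell+1)\frac sL\,e^{-\sqrt\ell}.$$
The expected number of selected inactive groups is therefore $o(q)$. By Markov's inequality, this number is at most $q$ with probability tending to one. In that case $|T|\le s+q\le2s$ throughout, so the interruption never occurs. Thus $\hat T$ belongs to
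$$\mathcal T=\{T:|T\setminus S|\le q\}.$$

*Step 2: a uniform bound on $\mathcal T$.* We have $\log|\mathcal T|\le s\log2+q\log(L+1)=O(s\sqrt\ell)$. Take $x=\log|\mathcal T|+\sqrt\ell$, so that $h^2=o(M)$. For $T\in\mathcal T$,
$$d|T|\le(s-u)d+o(M),\qquad m\ge(c-o(1))M.$$
In particular $h=o(\sqrt m)$. With probability tending to one, (4.1) and (4.2) hold for all $T\in\mathcal T$ with $v>0$.

Now take $T=\hat T$. If $v=0$, then $\hat\beta=\beta^*$ almost surely. Otherwise, the stopping rule gives
$$\sum_{l\in U}Z_l(T)\le ut_0+qt_1\le u(d+\rho)+o(M).$$
By (4.1), $A\le Ku\rho+o(M)$. Therefore
$$A+d|T|\le Ku\rho+(s-u)d+o(M)\le(1+o(1))M.$$
So the bracket in (4.2) is at most $(1+o(1))M$. Moreover,
$$m-A=n-d|T|-A\ge(1-o(1))(n-M).$$
The result follows from (4.2). None of the error terms depends on $\beta^*$ or $\sigma$. $\square$

Both lower bounds rest on the following lemma.

**Lemma 5.1.** Let $\Sigma=I$, $\ell\to\infty$ and $d\le c_1\ell$, and fix $\eta\in(0,1)$. Let $J$ be a set of groups with $\log|J|=o(\ell)$, and let $D\ge1$ satisfy $D\ell=o(n)$. Let $b>0$ satisfy $|J|b\le1$ and $nb\le(1-\eta)\rho$.

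Draw the blocks $\beta_l$, $l\in J$, independently and uniformly on the sphere of radius $\sqrt b$, and put
$$Y=X_J\beta_J+\sqrt{1-|J|b}\;\varepsilon.$$
For $T\subseteq J$ with $1\le|T|\le D$, let $\Lambda_T$ be the density of $(Y,X_T)$ with respect to the standard Gaussian law. With probability tending to one, all these sets satisfy
$$\Lambda_T\le e^{(1-\eta/2)\ell|T|}.$$

**Proof.** By Lemma 3.1, $2\ell\le\rho\le c_1\ell$. So $nb=O(\ell)$ and $Db\to0$, and $R^2=d+(1-\eta)\rho$ is of the exact order $\ell$. With probability tending to one, the following three statements hold.

- $\|Y\|^2=(1+o(1))n$.
- Every $X_T$ has smallest singular value at least $(1-o(1))\sqrt n$. This follows from (F3), because $Dd=o(n)$ and there are $e^{o(n)}$ sets $T$.
- $\|X_l'Y\|^2\le(1+o(1))nR^2$ for every $l\in J$. Indeed, given $(Y,\beta)$, the vector $X_l'Y/\|Y\|$ is Gaussian with mean $\|Y\|\beta_l$ and covariance $\preceq I$. We apply (F1) with $x=\log|J|+\sqrt\ell$.

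Let $j=|T|$. Given $(X_T,\beta_T)$, we have $Y\sim N(X_T\beta_T,(1-jb)I_n)$. Hence
$$\Lambda_T=(1-jb)^{-n/2}\,E_{\beta_T}\exp\Big(\frac{2Y'X_T\beta_T-\|X_T\beta_T\|^2-jb\|Y\|^2}{2(1-jb)}\Big).$$
Let $\varphi(t)=Ee^{t\omega_1}$, where $\omega$ is uniform on the unit sphere of $\mathbb R^d$. This function increases on $[0,\infty)$. The three statements above give
$$\Lambda_T\le\Big[e^{-nb/2+o(\ell)}\,\varphi\big((1+o(1))\sqrt{nb}\,R\big)\Big]^j.$$

For $g\sim N(0,I_d)$ and $\alpha\ge0$, we have $E\varphi(\alpha\|g\|)=Ee^{\alpha g_1}=e^{\alpha^2/2}$. By monotonicity,
$$\varphi(\alpha R)\le e^{\alpha^2/2}/P(\chi_d^2\ge R^2).$$
It follows that $\Lambda_T\le\big[e^{o(\ell)}/P(\chi^2_d\ge R^2)\big]^j$.

The density of $\chi^2_d$ at $t\ge d$ equals
$$t^{-1}e^{-I_d(t-d)}\,\frac{(d/(2e))^{d/2}}{\Gamma(d/2)}.$$
By Stirling's formula, the last factor is bounded below by a positive constant. Integrate over $[R^2,R^2+1]$, and use $I_d'\le1/2$ and $I_d((1-\eta)\rho)\le(1-\eta)\ell$. This gives $P(\chi_d^2\ge R^2)\ge e^{-(1-\eta)\ell-o(\ell)}$, which completes the proof. $\square$

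**Proof of Theorem 4.3.** *Case (i).* Here $M=k\to\infty$. Fix a set $S$ of $s$ groups, and give $\beta_S^*$ the prior $N(0,\tau^2I)$. Projecting $\tilde\beta$ in the norm $\|\cdot\|_\Sigma$, we may assume that it is supported on $S$.

The posterior is Gaussian. As $\tau\to\infty$, its covariance tends to $\sigma^2(X_S'X_S)^{-1}$. By Anderson's inequality [1] and (F2), for every $t$,
$$\sup_{\beta^*}P\big(\|\tilde\beta-\beta^*\|_\Sigma^2\ge t\big)\ge P\big(\sigma^2\chi_k^2/\chi^2_{n-k+1}\ge t\big).$$
For $t=(1-\eta)\sigma^2k/(n-k)$, the right side tends to one.

*Case (ii).* Passing to subsequences and using case (i), we may assume that $d<c_1\ell$. Then $M=s\rho$.

We use the independent-blocks prior of sparse minimax theory [16]. Form $s$ disjoint families of $N=\lfloor L/s\rfloor$ groups. Independently in each family, choose one group uniformly, and draw its coefficients uniformly on the sphere of squared radius $b_0=(1-\eta)\sigma^2\rho/n$.

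Fix a family $F$, with active group $l$. Reveal the coefficients outside $F$ and subtract their contribution from $Y$. The columns and coefficients outside $F$ then act only as independent randomization. After rescaling the response, Lemma 5.1 applies with $J=\{l\}$, $D=1$ and $b=b_0/(\sigma^2+b_0)$. Given $l=j$, the data have density $\Lambda_{\{j\}}$ with respect to a standard Gaussian law that does not depend on $j$.

Fix $\delta\in(0,1)$, and let $\mathcal H=\{j\in F:\|\tilde\beta_j\|^2\ge\delta^2b_0\}$. Changing measure on the event of Lemma 5.1 gives
$$P\big(l\in\mathcal H,\ |\mathcal H|\le4\delta^{-2}\big)\le o(1)+4\delta^{-2}e^{(1-\eta/2)\ell}/N\to0,$$
uniformly in the estimator.

If $l\notin\mathcal H$, the loss on $F$ is at least $(1-\delta)^2b_0$. If $|\mathcal H|>4\delta^{-2}$, then $\|\tilde\beta_F\|>2\sqrt{b_0}$, and the loss on $F$ is at least $b_0$. By Markov's inequality, with probability tending to one, at least $(1-\delta)s$ families have loss at least $(1-\delta)^2b_0$.

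The total loss is then at least $(1-\delta)^3(1-\eta)\sigma^2M/n$. Since $\delta$ and $\eta$ are arbitrary and $n\sim n-M$, the theorem follows. $\square$

**Proof of Theorem 4.4.** We condition on a likely event, as Bandeira et al. [2] do for $d=1$. Rescale so that $\sigma^2+a=1$.

Lemma 5.1 applies with $J=S$ and $b=a/s$. Let $\Omega$ be its event, which depends only on $(S,Y,X_S)$, and put $B=e^{(1-\eta/2)\ell}$. Then $\mathbb P(\Omega)\to1$.

Assume without loss of generality that $E_{\mathbb Q}f=0$, and write $\|f\|_{\mathbb Q}$ for the norm in $L^2(\mathbb Q)$. Apply the Hoeffding decomposition under $\mathbb Q$, conditionally on $Y$, to each summand of $f$. This gives an orthogonal sum
$$f=\sum_{|T|\le D}f_T(Y,X_T),$$
where $f_T$ has mean zero in each block $X_l$ with $l\in T$. The identity also holds $\mathbb P$-almost surely, since the law of $(Y,X_T)$ under $\mathbb P$ is absolutely continuous for $|T|\le D$.

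Given $S$, the inactive blocks are standard Gaussian and independent of $(Y,X_S)$. So $E_{\mathbb P}[f_T1_\Omega\mid S]=0$ unless $T\subseteq S$. If $T\subseteq S$ and $j=|T|\ge1$, then
$$\big|E_{\mathbb P}[f_T1_\Omega\mid S]\big|\le E_{\mathbb Q}\big[|f_T|\,\Lambda_T1_{\{\Lambda_T\le B^j\}}\big]\le B^{j/2}\|f_T\|_{\mathbb Q}.$$
Also, $\mathbb P(T\subseteq S)\le(s/L)^j$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_{T\ne\emptyset}E_{\mathbb P}[f_T1_\Omega]\Big|\le\|f\|_{\mathbb Q}\Big(\sum_{j\ge1}\binom Lj\Big(\frac sL\Big)^{2j}B^j\Big)^{1/2}\le\|f\|_{\mathbb Q}\big(e^{s^2B/L}-1\big)^{1/2}.$$
This is $o(1)\|f\|_{\mathbb Q}$, because $s^2B/L\le s^2L^{-\eta/2}\to0$.

The vector $Y$ has the same law under $\mathbb P$ and $\mathbb Q$. Hence $E_{\mathbb P}f_\emptyset=0$ and $|E_{\mathbb P}[f_\emptyset1_\Omega]|\le\mathbb P(\Omega^c)^{1/2}\|f\|_{\mathbb Q}$. Altogether, $|E_{\mathbb P}[f1_\Omega]|\le o(1)\|f\|_{\mathbb Q}$.

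If $\operatorname{Var}_{\mathbb P}f<\infty$, then
$$\mathbb P(\Omega)\,|E_{\mathbb P}f|\le|E_{\mathbb P}[f1_\Omega]|+\big(\mathbb P(\Omega^c)\operatorname{Var}_{\mathbb P}f\big)^{1/2},$$
which proves the theorem. Otherwise the statement is trivial. $\square$
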